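# The Price of Zero Leakage in K-User Interference Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the symmetric $K$-user Gaussian interference channel with very strong interference, at high SNR. Each message must be hidden individually from an eavesdropper that sees the noiseless sum of the inputs. Strong secrecy costs the whole network at most one bit per channel use. We show that worst-case secrecy costs $\sqrt K+O(1)$ nats, and we find the exact constant for every $K$. This holds for vanishing maximal leakage with independent encoders. It also holds for perfect secrecy (exactly zero leakage) if the transmitters share a key of vanishing total entropy. With no shared randomness, we achieve perfect secrecy at a total cost of $O(K^{2/3}(\ln K)^{1/3})$, so the cost per user tends to zero. Keyless perfectly secret codes whose users all have the same input law must pay at least one bit per user.

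## I. INTRODUCTION

When several users transmit points of one lattice, their signals mask each other at an eavesdropper that observes the sum. Agrawal and Vishwanath [1] and He and Yener [2] showed that two nested lattice codewords leak at most one bit per dimension about either one. Hashing converts this into strong secrecy [3]. Larger networks were treated under weak secrecy in [4], [5].

These guarantees average over the eavesdropper's observation. Shannon's criterion, *perfect secrecy*, requires exact independence. Vatedka, Kashyap and Thangaraj [6] achieved it for two users of a relay, at a loss of $\log_2 2e\approx2.44$ bits per user, by sampling band-limited densities on lattice cosets. *Maximal leakage* [7] lies between the two kinds of guarantee. For a fixed finite channel, Yu and Tan [8] showed that Rényi criteria of order above one can need more randomization than mutual information does. Pääkkönen [9] found an optimal scalar mask for maximal leakage, and noted that a Brunn–Minkowski bound appears in higher dimensions.

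Reference [1] ends by asking what structured codes can do in larger multi-source networks. We answer this for the $K$-user version of its very strong interference channel, in the limit of high SNR.

- Strong secrecy costs each user $\frac12\ln\frac K{K-1}\approx\frac1{2K}$ nats. This benchmark follows from standard arguments.
- Vanishing maximal leakage costs each user an explicit constant $\pi_K\approx1/\sqrt K$. So does perfect secrecy with a key of vanishing entropy. The sum-capacity gap between strong and perfect secrecy is therefore unbounded in $K$.
- Perfect secrecy with no key costs each user $O((\ln K/K)^{1/3})$. To our knowledge, no earlier keyless scheme for this setting has a vanishing loss.

For $K\ge3$ the mask is a sum of independent signals, each of which must also carry a message. Its density is then necessarily peaked, and the Brunn–Minkowski bound is not tight. We obtain the sharp converse by coupling the users with negative correlation. For the keyless scheme, the users share the work of creating exact zeros in the spectrum of the mask.

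Section II gives the model. Section III states the results and determines $\pi_K$. Section IV builds the keyless code, and Section V shows why its users must differ. Section VI concludes.

## II. SYSTEM MODEL

Rates are in nats unless stated otherwise. We write $\gamma_u$ for the $\mathcal N(0,uI)$ density, $H_b$ for binary entropy, and $\hat F(\xi)=\int F(x)e^{\mathrm i\langle\xi,x\rangle}dx$. The *spectrum* of $F$ is the support of $\hat F$. Throughout, $K\ge2$ and $k=K-1$.

Over $n$ channel uses, the receivers and the eavesdropper observe
$$Y_i=X_i+a\sum_{j\ne i}X_j+N_i,\qquad Z=\sum_{j=1}^KX_j, \tag{1}$$
where $N_i$ is standard Gaussian and $E\|X_i\|^2\le nP$. Interference is *very strong* if $a^2\ge1+P$.

The messages $W_i$ are independent and uniform, with rates $R_i$. Receiver $i$ must decode $W_i$ with vanishing error probability. Encoders may use private randomness. Where stated, they also share a discrete *key* $J$, independent of the messages and unknown to the eavesdropper. Given $J$, the pairs $(W_i,X_i)$ are independent.

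The maximal leakage is
$$\mathcal L(W\to Z)=\ln\int\max_w p(z|w).$$
Thus $e^{\mathcal L}$ is the least mass of a measure that dominates every conditional law of $Z$. It is also the largest factor by which $Z$ improves the chance of guessing a randomized function of $W$ [7].

We consider four sum capacities. Each requirement applies to every $i$, and the first, second and fourth allow no key.

| Sum capacity | Requirement |
|---|---|
| $C^{\rm str}$ | $I(W_i;Z)\to0$ |
| $C^{\max}$ | $\mathcal L(W_i\to Z)\to0$ |
| $C^{\rm key}$ | $I(W_i;Z)=0$, with a key satisfying $H(J)\to0$ |
| $C^{\rm perf}$ | $I(W_i;Z)=0$ |

The eavesdropper in [1] sees $bZ$ plus Gaussian noise, and (1) is the worst case. For perfect secrecy the two models are equivalent whenever $b\ne0$, because a Gaussian characteristic function has no zeros.

## III. MAIN RESULTS

Let $\lambda\in(0,\frac12]$ solve $k^2\lambda^2=(1-\lambda)(k-\lambda)$. Put
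$$t=\frac k{k-\lambda},\qquad \pi_K=\frac12\ln\frac{t^k}{1-\lambda}.$$
The equation for $\lambda$ is equivalent to
$$kt\lambda^2=1-\lambda. \tag{2}$$

*Theorem 1:* Let $P\ge7$ and $a^2\ge1+P$. For $C_\Sigma\in\{C^{\max},C^{\rm key}\}$,
$$\tfrac12\ln P-\pi_K\ \le\ \frac{C_\Sigma}K\ \le\ \tfrac12\ln P-\pi_K+\tfrac32P^{-1/3}.$$
The upper bound holds for every $a$, even if $H(J)$ and the maximal leakages are only $o(n)$. In particular, it applies to $C^{\rm perf}$.

*Theorem 2:* There is an absolute constant $C$ such that, for every $K$, all $P\ge P_0(K)$ and $a^2\ge1+P$,
$$\frac{C^{\rm perf}}K\ \ge\ \tfrac12\ln P-C\Big(\frac{\ln K}K\Big)^{1/3}.$$

*Proposition 1:* For $P\ge7$ and $a^2\ge1+P$,
$$\tfrac12\ln\frac{kP}K\le\frac{C^{\rm str}}K\le\tfrac12\ln\Big(1+\frac{kP}K\Big).$$

We have $\lambda=k^{-1/2}+O(1/k)$ and $\pi_K=\lambda+O(\lambda^2)$. Hence $K\pi_K=\sqrt K+O(1)$. The high-SNR costs per user, in bits, are as follows.

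| $K$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| Strong secrecy | 0.500 | 0.292 | 0.076 | 0.007 |
| Theorem 1 | 1.000 | 0.816 | 0.440 | 0.141 |

The proofs use three lemmas. The first bounds the rate in terms of how peaked the mask is.

*Lemma 1:* Let $W$ take finitely many values, and let $X,V\in\mathbb R^n$ have finite second moments. Let $N,G$ be standard Gaussian, with $(W,X),V,N,G$ independent. Put $Y=X+N$, and let $g$ be the density of $V+\sigma G$, where $\sigma>0$. Then
$$I(W;Y)\le(1-\lambda)h(Y)-h(N)-\ln\|g\|_{1/(1-\lambda)}-nH_b(\lambda)+\mathcal L(W\to X+V)+\frac n\sigma.$$

*Proof:* By Cauchy–Schwarz, $\frac{\|u+v\|^2}{\sigma+\sigma^2}\le\frac{\|u\|^2}\sigma+\frac{\|v\|^2}{\sigma^2}$. This gives the usual Harnack comparison
$$\gamma_{\sigma+\sigma^2}(u+v)\ge e^{-n/(2\sigma)}e^{-\|u\|^2/(2\sigma)}\gamma_{\sigma^2}(v). \tag{3}$$
Define $f_w(y)=E[e^{-\|y-X\|^2/(2\sigma)}\mid W=w]$ and $f=\max_wf_w$. Let $\Phi$ be the maximum over $w$ of the conditional densities of $X+V+\sqrt{\sigma+\sigma^2}\,G$. Data processing gives $\int\Phi\le e^{\mathcal L}$. Averaging (3) at the arguments $y-X$ and $v-V$ gives
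$$\Phi(y+v)\ge e^{-n/(2\sigma)}f(y)g(v)\quad\text{for all }y,v.$$

The Prékopa–Leindler inequality [11], after rescaling both variables, says the following. If nonnegative functions satisfy $\Psi(y+v)\ge f(y)g(v)$ for all $y,v$, then $\int\Psi\ge e^{nH_b(\lambda)}\|f\|_{1/\lambda}\|g\|_{1/(1-\lambda)}$. Hence
$$\mathcal L\ge-\frac n{2\sigma}+nH_b(\lambda)+\ln\|f\|_{1/\lambda}+\ln\|g\|_{1/(1-\lambda)}. \tag{4}$$

Gibbs' inequality gives $\ln\|f\|_{1/\lambda}\ge E\ln f_W(Y)+\lambda h(Y)$. Next apply the Donsker–Varadhan inequality to $f_w(y)$, using the law of $X$ given $(W,Y)=(w,y)$. After averaging,
$$E\ln f_W(Y)\ge-I(X;Y|W)-\frac n{2\sigma}.$$
Substitute both bounds into (4), and use $I(W;Y)=h(Y)-h(N)-I(X;Y|W)$. ∎

The second lemma shows that independent summands of high entropy force a peak.

*Lemma 2:* Let $U_1,\dots,U_k\in\mathbb R^n$ be independent with bounded densities. Suppose $E\|U_j\|^2\le nQ_j$ and $h(U_j)=\frac n2\ln(2\pi es_j^2)$. Let $g$ be the density of their sum, and put $\theta=t-1$. Then
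$$-\frac1n\ln\|g\|_{1/(1-\lambda)}\le\frac\lambda2\ln\Big(2\pi e\Big[t\sum_jQ_j-\theta\Big(\sum_js_j\Big)^2\Big]\Big)-\frac12\ln\big(t^k(1-\lambda)\big).$$

*Proof:* Center each $U_j$. As in Rioul's proof of the entropy power inequality [14], we write it as a function of a standard Gaussian $G$.

Talagrand's inequality [12] states that $W_2^2(\mu,\gamma_{s^2})\le2s^2D(\mu\|\gamma_{s^2})$, and the optimal coupling is given by a map [13]. So there is $T_j$ with $T_j(G)\sim U_j$ and
$$E\|T_j(G)-s_jG\|^2\le2s_j^2D(U_j\|\gamma_{s_j^2})=E\|U_j\|^2-ns_j^2.$$
Expanding the square gives
$$E\langle T_j(G),G\rangle\ge ns_j. \tag{5}$$

Take jointly Gaussian standard vectors $G_1,\dots,G_k$ with $EG_iG_j^{\mathsf T}=-\theta I$ for $i\ne j$. Since $k\theta=t\lambda$, their $k\times k$ correlation matrix has the eigenvalue $t$ with multiplicity $k-1$, and the eigenvalue $t(1-\lambda)$. Let $S=\sum_jT_j(G_j)$. Comparing with independent $G_j$, data processing gives
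$$D(S\|g)\le-\frac n2\ln\big(t^k(1-\lambda)\big). \tag{6}$$

Expand $T_j=\sum_{d\ge1}T_j^{(d)}$ by Hermite degree in $L^2(\gamma_1;\mathbb R^n)$. By Mehler's formula,
$$E\|S\|^2=\sum_{d\ge1}\Big[\sum_j\|T_j^{(d)}\|^2+(-\theta)^d\sum_{i\ne j}\langle T_i^{(d)},T_j^{(d)}\rangle\Big].$$
For $d\ge2$ the bracket is at most $t\sum_j\|T_j^{(d)}\|^2$, because $\theta\le1$ and $(k-1)\theta\le1$. For $d=1$ it equals $t\sum_j\|T_j^{(1)}\|^2-\theta\|\sum_jT_j^{(1)}\|^2$. By (5) and Cauchy–Schwarz, $\|\sum_jT_j^{(1)}\|^2\ge n(\sum_js_j)^2$. Therefore
$$E\|S\|^2\le n\Big[t\sum_jQ_j-\theta\Big(\sum_js_j\Big)^2\Big]. \tag{7}$$

Finally, Gibbs' inequality gives
$$\ln\|g\|_{1/(1-\lambda)}\ge E\ln g(S)+(1-\lambda)h(S)=-D(S\|g)-\lambda h(S).$$
Use (6), and bound $h(S)$ by the Gaussian entropy with the second moment in (7). ∎

The third lemma supplies the lattice. User $j$ will transmit points of a coset $\Lambda+d_j$. As in [10], receiver $i$ first decodes $\sum_{j\ne i}X_j$ from $Y_i/a$, subtracts the interference, and then decodes $X_i$.

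Fix $\nu\in(1,1.1)$. Call a vector *safe* if $0$ is the one and only point of $\Lambda$ within distance $\sqrt{n(1+\nu)/2}$ of it. Let $\operatorname{err}(x)$ be the probability that $N_i$ or $(x+N_i)/a$ is not safe. This bounds the error probability given $X_i=x$, whichever coset points the other users send.

*Lemma 3:* Let $a^2\ge1+P$. For each $n$, let $F_1,\dots,F_K$ be densities that give mass $1-o(1)$ to $\{\|x\|^2\le nP\}$. For large $n$ there is a lattice $\Lambda$ of covolume $\Delta=(2\pi e\nu)^{n/2}$ such that:

1. $\Delta\sum_{x\in\Lambda+y}\gamma_u(x)\le2$ for all $y$ and all $u\ge3$.
2. The dual $\Lambda^*=\{\eta:\langle\eta,\Lambda\rangle\subset2\pi\mathbb Z\}$ meets $[-\frac12,\frac12]^n$ only at $0$.
3. For some $\varepsilon_n\to0$, every $F_j$ gives mass $1-o(1)$ to $\{\operatorname{err}\le\varepsilon_n\}$.

*Proof:* Draw $\Lambda$ from the invariant probability measure on lattices of covolume $\Delta$. Siegel's theorem [15] states that $E\sum_{x\in\Lambda\setminus0}\varphi(x)=\Delta^{-1}\int\varphi$ for $\varphi\ge0$. It also applies to $\Lambda^*$, whose covolume is $(2\pi)^n/\Delta$. We show that each property holds with probability tending to one.

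The first is a flatness bound of the kind used in [16]. By Poisson summation, the sum is largest at $y=0$, $u=3$, where it is at least $1$. Its mean there is $1+(e\nu/3)^{n/2}\to1$.

For the second, the expected number of nonzero dual points in the cube is $(e\nu/2\pi)^{n/2}\to0$.

For the third, let $\|x\|^2\le nP$. Both noise vectors lie within the decoding radius with probability $1-o(1)$, uniformly in $x$. The expected number of nonzero lattice points within that radius of either vector is at most $2\big((1+\nu)/(2\nu)\big)^{n/2}\to0$. Markov's inequality completes the proof. ∎

### A. The Converse for Every Cross Gain

Give receiver $i$ the key and the other inputs. Fano's inequality yields
$$nR_i\le I(W_i;X_i+N_i\mid J)+o(n).$$
Conditioning on a key value of probability $p$ increases maximal leakage by at most $\ln(1/p)$. The conditional leakages therefore average to at most $\mathcal L(W_i\to Z)+H(J)=o(n)$.

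Fix a key value. Let $\sigma=P^{1/3}$ and $U_j=X_j+\sigma G_j'$, with independent standard Gaussians $G_j'$. Put $Q_j=E\|U_j\|^2/n$, and define $s_j$ as in Lemma 2. Since $\sigma\ge1$, we have $h(X_i+N_i)\le h(U_i)$.

Apply Lemma 1 with $V=\sum_{j\ne i}X_j$ and smoothing parameter $\sigma\sqrt k$. Then apply Lemma 2. Apart from the leakage term, $\frac1nI(W_i;X_i+N_i)$ is at most
$$(1-\lambda)\ln s_i+\frac\lambda2\ln\Big[t\sum_{j\ne i}Q_j-\theta\Big(\sum_{j\ne i}s_j\Big)^2\Big]-\frac12\ln\big(t^k(1-\lambda)\big)-H_b(\lambda)+\frac1\sigma. \tag{8}$$

This expression is jointly concave in the $s_j$ and $Q_j$. Average it over $i$ and over the key. Let $\bar s$ be the average of the $s_j$, and put $Q=P+\sigma^2$, so that $\bar s^2\le Q$. The first two terms average to at most
$$\frac{1-\lambda}2\ln\bar s^2+\frac\lambda2\ln\big[tk(Q-\lambda\bar s^2)\big].$$
The derivative in $\bar s^2$ has the sign of $(1-\lambda)Q-\lambda\bar s^2$. This is nonnegative because $\lambda\le\frac12$, so we may take $\bar s^2=Q$.

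By (2), $\frac\lambda2\ln\big(tk(1-\lambda)\big)-H_b(\lambda)=\ln(1-\lambda)$. Hence (8) gives
$$\frac1K\sum_iR_i\le\frac12\ln(P+\sigma^2)-\pi_K+\frac1\sigma\le\frac12\ln P-\pi_K+\frac32P^{-1/3}.$$
This is the upper bound of Theorem 1.

### B. Very Strong Interference: Vanishing Maximal Leakage

Let $B$ be the ball of radius $\sqrt{nP}$. Apply Lemma 3 with every $F_j$ uniform on $B$. By averaging over $d$, some coset $\Lambda+d$ has at least $\operatorname{vol}(B)/(2\Delta)$ points in $B\cap\{\operatorname{err}\le\varepsilon_n\}$.

Fix a small $\varepsilon>0$ and put $m=\lceil e^{n(\pi_K+\varepsilon)}\rceil$. Choose a set $\mathcal C$ of $Mm$ such points, with
$$\frac{\operatorname{vol}(B)}{4\Delta}\le Mm\le\frac{\operatorname{vol}(B)}{2\Delta}.$$
Partition $\mathcal C$ uniformly at random into $M$ bins of size $m$. All users share this code. To send $w$, a user transmits a uniform point of bin $w$. Decoding is reliable, and the rate tends to $\frac12\ln(P/\nu)-\pi_K-\varepsilon$.

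For any $u\ge1$ we have $1_B(x)\le e^{n/(2u)}e^{-\|x\|^2/(2uP)}$. So the uniform law on $\mathcal C$ is at most $n^{O(1)}(ue^{1/u-1})^{n/2}\Delta\gamma_{uP}$.

In a convolution, use the identity
$$\gamma_v(x)\gamma_{v'}(z-x)=\gamma_{v+v'}(z)\,\gamma_{vv'/(v+v')}\Big(x-\frac{vz}{v+v'}\Big).$$
For $v,v'\ge P$, the last variance is at least $3$, so Lemma 3(1) applies. By induction, the law $q_j$ of a sum of $j\le K$ inputs satisfies
$$q_j(z)\le n^{O(1)}(ue^{1/u-1})^{jn/2}\Delta\gamma_{juP}(z). \tag{9}$$

Take $j=k$ and $u=t$. Then $k(1/t-1)=-\lambda$, and (2) gives $ktP=(1-\lambda)P/\lambda^2$. The argument for (3), with added variance $P/\lambda$, shows that for $x\in B$,
$$\gamma_{ktP}(z-x)\le(1-\lambda)^{-n/2}e^{n\lambda/2}\gamma_{P/\lambda^2}(z).$$
Set $q^*(z)=\max_{x\in\mathcal C}q_k(z-x)$. Summing over $\Lambda+Kd$ with Lemma 3(1), we obtain
$$\sum_zq^*(z)\le n^{O(1)}\Big(\frac{t^k}{1-\lambda}\Big)^{n/2}=n^{O(1)}e^{n\pi_K}. \tag{10}$$

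The law of $Z$ given $W_i=w$ is $r_w(z)=\frac1m\sum_{x\in\text{bin }w}q_k(z-x)$. A convex function of a sample sum has no larger mean without replacement than with replacement [17, Thm. 4]. So, for $\delta>0$ and $q^*(z)>0$,
$$E\exp\frac{\delta m\,r_w(z)}{q^*(z)}\le\exp\frac{m(e^\delta-1)q_K(z)}{q^*(z)}.$$
Summing over $w$ and applying Jensen's inequality gives
$$E\max_wr_w(z)\le\frac{e^\delta-1}\delta q_K(z)+\frac{q^*(z)\ln M}{\delta m}.$$
Take $\delta=1/n$ and sum over $z$. By (10), some partition has $\sum_z\max_wr_w(z)\to1$. Letting $\varepsilon\to0$ and $\nu\to1$ proves the lower bound on $C^{\max}$.

### C. Perfect Secrecy with a Vanishing Key

We remove the remaining leakage with a rarely used correction, a device from exact distribution simulation [18]. Let $r^*=\max_wr_w$ have mass $1+\eta$, and put $\delta=\max(\eta,1/n)$. The key equals each of $1,\dots,K$ with probability $\delta$, and equals $0$ otherwise. Thus $H(J)\to0$.

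If $J=0$, all users follow the code above. If $J=i$, the other users send $0$. User $i$ then draws its input from the measure
$$\frac{1-K\delta}\delta\,(r^*-r_{W_i}),$$
with the missing probability placed at $0$. This measure has mass at most one, and that mass does not depend on $W_i$.

Given $W_i=w$, the law of $Z$ is $(1-K\delta)r^*$ plus terms that do not involve $w$. Secrecy is therefore perfect. The error probability grows by at most $K\delta$, and the power by at most $\delta K^2P$. Starting from a power slightly below $P$ completes the proof of Theorem 1. ∎

### D. The Strong Secrecy Benchmark

*Proof of Proposition 1:* Use the construction of Section III-B with a different bin size. Let $V=Z-X_i$.

Apply (9) with $u=1$, Lemma 3(1), and Chernoff's bound. Outside an event of exponentially small probability, $\|V\|^2\ge(1-\varepsilon)knP$ and $\|Z\|^2\le(1+\varepsilon)KnP$. Also, $q_K(Z)\ge e^{-n\varepsilon}\Delta\gamma_{KP}(Z)$ except with probability at most $2e^{-n\varepsilon}$. On these events,
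$$\iota:=\ln\frac{q_k(V)}{q_K(Z)}\le\tau:=\frac n2\ln\frac Kk+3n\varepsilon.$$

The soft-covering bound [19] states that $E\|r_w-q_K\|_1\le2\Pr(\iota>\tau)+\sqrt{e^\tau/m}$. By [17] it also holds without replacement. With $m=\lceil e^{\tau+n\varepsilon}\rceil$, the right side is exponentially small. Since $\ln M=O(n)$, some partition has $I(W_i;Z)\to0$.

For the converse, center the inputs. Secrecy and Fano's inequality give
$$nR_i\le I(X_i;X_i+N_i\mid Z)+o(n)\le\frac n2\ln\Big(1+\frac1nE\|X_i-Z/K\|^2\Big)+o(n).$$
Now $\sum_iE\|X_i-Z/K\|^2\le knP$. Averaging over $i$ finishes the proof. ∎

## IV. PERFECT SECRECY WITHOUT A KEY

With independent encoders, the characteristic function of $Z$ is a product. Hence user $i$'s characteristic function may depend on its message only at frequencies where another user's vanishes exactly.

We create such zeros by sampling band-limited densities, as in [6]. Each user spreads its signal widely on a small share of the coordinates. Together, the users confine the spectrum of the mask to translates of a small cube. Each user then cancels its own message dependence on that cube.

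*Proof of Theorem 2:* Below, $C\ge1$ denotes absolute constants, and $K$ divides $n$.

**1) Shaping.** Fix three even real functions on $\mathbb R$:

- a Schwartz probability density $\psi$ with spectrum in $[-\frac14,\frac14]$;
- a probability density $g$ with spectrum in $[-1,1]$ and $g(z)\asymp(1+z^2)^{-2}$, for example a normalized convolution of $(1+z^2)^{-2}$ with $\psi$;
- a Schwartz function $\varphi$ with spectrum in $[-2,2]$ and $\hat\varphi=1$ on $[-1,1]$.

For a large $s$, put
$$\alpha=(K\sqrt{\ln K})^{-1/3},\qquad A=\sqrt{2\ln K},\qquad L=s/\alpha\ge8.$$
Let $f=\gamma_{s^2}*\psi$, $g_L(z)=g(z/L)/L$ and $\varphi_L(z)=\varphi(z/L)/L$.

Split the coordinates into $K$ equal blocks. User $j$ *guards* blocks $j$ and $j+1$ modulo $K$, so every coordinate has two guards. Let $F_j$ be the product density with factor $g_L$ on the coordinates guarded by $j$, and factor $f$ elsewhere.

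For a suitable $C$ and large $s$, the power of $F_j$ is strictly below $s^2(1+C/(K\alpha^2))$. Choose $s$ so that this bound equals $P$. Since $h(f)\ge\frac12\ln(2\pi es^2)$ and $h(g_L)\ge\ln s-C$,
$$\frac1nh(F_j)\ge\frac12\ln(2\pi eP)-\frac C{K\alpha^2}. \tag{11}$$

**2) A kernel that reproduces low frequencies.** For a scalar $x$, define
$$\kappa_x=\begin{cases}\varphi_L(\cdot-x)&\text{on a guarded coordinate},\\ f+\varphi_L(\cdot-x)-\varphi_L*f&\text{otherwise}.\end{cases}$$
In both cases the spectrum lies in $[-\frac14,\frac14]$, and $\hat\kappa_x(\xi)=e^{\mathrm i\xi x}$ for $|\xi|\le1/L$.

We claim that $|\kappa_x|\le c(x)H$, where $c\ge1$ and $H$ is a probability density that does not depend on $x$.

On a guarded coordinate, the decay of $\varphi$ allows $H=g_L$ and $c(x)=C(1+x^2/L^2)^2$. Then $E_{g_L}\ln c\le C$.

On the other coordinates, the mean value theorem gives
$$|\varphi_L(z-x)-\varphi_L(z)|\le C\frac{|x|}L\Big(1+\frac{x^2}{L^2}\Big)^2g_L(z).$$
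Integrating against $f$ gives $|\varphi_L*f-\varphi_L|\le C\alpha g_L$. So, with $\vartheta=C\alpha A$, we may take
$$H=\frac{f+\vartheta g_L}{1+\vartheta},\qquad c(x)=(1+\vartheta)\max\Big(1,\frac{|x|}{As}\Big)\Big(1+\frac{x^2}{L^2}\Big)^2.$$
As $s\to\infty$, the law of $x/s$ under $f$ tends to a standard Gaussian, with convergence of moments. Therefore
$$E_f\ln c\le\vartheta+e^{-A^2/2}+2\alpha^2+o(1)\le C\alpha A.$$

For $x\in\mathbb R^n$, let $\kappa_x$, $c_j(x)$ and $H_j$ be the products of these factors over the coordinates of user $j$. For some $\beta=C\alpha A$, the law of large numbers gives $c_j(x)\le e^{n\beta}$ with $F_j$-probability $1-o(1)$.

Both $F_j$ and $H_j$ have spectrum in a box $\Omega_j$, of half-width $1/L$ on the coordinates guarded by $j$ and $\frac14$ elsewhere. Since every coordinate has two guards,
$$\bigcap_{j\ne i}\Omega_j=\Omega:=[-1/L,1/L]^n\quad\text{for every }i. \tag{12}$$

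**3) Sampling.** Take $\Lambda$ from Lemma 3 for these $F_j$. For a continuous integrable $F$ with spectrum in $[-\frac14,\frac14]^n$, let $[F]_j$ be the measure with mass $\Delta F(x)$ at each $x\in\Lambda+d_j$. Poisson summation gives
$$\widehat{[F]_j}(\xi)=\sum_{\eta\in\Lambda^*}\hat F(\xi-\eta)e^{\mathrm i\langle\eta,d_j\rangle}. \tag{13}$$
The formula is valid because $F$ equals its convolution with a suitable Schwartz function.

By Lemma 3(2), the terms of (13) have disjoint supports. Thus $[F_j]_j$ and $[H_j]_j$ are probability measures. Applying (13) to $\|x\|^2F_j$ and $\|x\|^2H_j$ shows that sampling also preserves their power.

Let $\mathcal T_j$ be the set of $x$ satisfying
$$\|x\|^2\le nP,\quad F_j(x)\le e^{-h(F_j)+n\beta},\quad c_j(x)\le e^{n\beta},\quad\operatorname{err}(x)\le\varepsilon_n.$$
It has $F_j$-mass $1-o(1)$. By averaging, choose $d_j$ so that $p_j=[F_j]_j$ also gives it mass $1-o(1)$.

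**4) Binning and correction.** Fix $j$ and put $M=\lfloor e^{h(F_j)-4n\beta}/\Delta\rfloor$. Then $Mp_j(x)\le e^{-3n\beta}$ on $\mathcal T_j$. Assign each coset point of $\mathcal T_j$ independently and uniformly to one of $M$ bins. Define the signed measures
$$\mu_w(x)=p_j(x)1_{\mathcal T_j}(x)\big(M1\{x\in\text{bin }w\}-1\big),\qquad \zeta_w=\sum_x\mu_w(x)[\kappa_x]_j.$$
Both sum to zero over $w$.

By (13) and Step 2, the transform of $\mu_w-\zeta_w$ vanishes on $\Omega$. This measure is supported on one coset of $\Lambda$, so its transform vanishes on all of $\Lambda^*+\Omega$.

We claim that some assignment satisfies
$$|\zeta_w(z)|\le\frac1n\Delta H_j(z)\quad\text{for all }w\text{ and all }z\in\Lambda+d_j. \tag{14}$$

For fixed $w$ and $z$, the ratio $\zeta_w(z)/(\Delta H_j(z))$ is a sum of independent centered terms. Each has absolute value at most $e^{-2n\beta}$. Their total variance is at most
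$$e^{2n\beta}\sum_{x\in\mathcal T_j}Mp_j(x)^2\le e^{-n\beta}.$$
Bernstein's inequality bounds the failure probability by $2\exp(-e^{n\beta}/(3n^2))$.

The cube $\|z\|_\infty\le e^{n^2}$ contains at most $e^{O(n^3)}$ coset points. Indeed, $\Delta H_j\ge e^{-O(n^3)}$ there, and $[H_j]_j$ has mass one. A union bound proves (14) on this cube for all $w$.

Outside the cube, some coordinate has $|z_l|>e^{n^2}$. The scalar kernels have Schwartz decay, while $H$ decays like $z^{-4}$. For $x\in\mathcal T_j$, this gives
$$\frac{|\kappa_x(z)|}{H_j(z)}\le\frac{n^{O(1)}e^{n\beta}}{1+z_l^2}.$$
Since $\|\mu_w\|_1\le M+1=e^{O(n)}$, (14) holds there for every assignment once $n$ is large.

**5) The code.** To send $w$, user $j$ draws its input from
$$p_{j,w}=\frac{p_j+\mu_w-\zeta_w+\frac1n[H_j]_j}{1+1/n}.$$
This is nonnegative by (14) and the inequality $p_j+\mu_w\ge0$. It has mass one because the transform of $\mu_w-\zeta_w$ vanishes at $0$.

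Its average over $w$ is
$$\bar p_j=\frac{[F_j+H_j/n]_j}{1+1/n},$$
which meets the power constraint for large $n$.

The input lies in the bin of the message with probability at least $p_j(\mathcal T_j)/(1+1/n)\to1$. The receiver then recovers it with probability at least $1-\varepsilon_n$. Thus the code is reliable.

The characteristic function of $Z$ given $W_i=w$ is $\hat p_{i,w}\prod_{j\ne i}\hat{\bar p}_j$. By (12), (13) and the disjointness of the translates, the product over $j\ne i$ vanishes outside $\Lambda^*+\Omega$. On that set, $\hat p_{i,w}$ does not depend on $w$. Hence $W_i$ and $Z$ are exactly independent.

Finally, (11) gives
$$\frac1n\ln M\ge\frac12\ln\frac P\nu-\frac C{K\alpha^2}-C\alpha\sqrt{\ln K}-o(1).$$
Both loss terms are $O((\ln K/K)^{1/3})$. Let $\nu\to1$. ∎

## V. THE NEED FOR DISTINCT INPUT LAWS

Reference [1] stresses that its users have identical codebooks. The code of Section III-B shares this feature, and it is optimal for maximal leakage at high SNR. For keyless perfect secrecy, identical input laws forfeit the benefit of having many users.

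*Proposition 2:* Let $P\ge7$, and let $a$ be arbitrary. Suppose a sequence of reliable keyless codes is perfectly secret, and $X_1,\dots,X_K$ have the same law. Then
$$\frac1K\sum_iR_i\le\frac12\ln P-\ln2+\frac32P^{-1/3}.$$

*Proof:* Let $p$ be the common law. Perfect secrecy says that $(\hat p_{i,w}-\hat p)\hat p^{\,k}=0$. This implies $(\hat p_{i,w}-\hat p)\hat p=0$. So $W_i$ is already independent of $X_i+X_j$ for each $j\ne i$.

Section III-A uses reliability only through decoding from $X_i+N_i$. Apply it with $K=2$ to each pair of users, note that $\pi_2=\ln2$, and average over pairs. ∎

**A Note on the One-Bit Bound:** For independent uniform points of a codebook $\mathcal C$,
$$\mathcal L(X_1\to X_1+X_2)=\ln\frac{|\mathcal C+\mathcal C|}{|\mathcal C|}.$$
The sumset estimate $|\mathcal C+\mathcal C|\le2^n|\mathcal C|$ in [1] is therefore a bound on maximal leakage. Its one bit is the first term of the sequence $\pi_K$.

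## VI. CONCLUSIONS

Under very strong interference and at high SNR, the total cost of strong secrecy stays bounded as the network grows. Vanishing maximal leakage, and perfect secrecy with a vanishing key, cost exactly $K\pi_K=\sqrt K+O(1)$ nats. Independent encoders can also achieve exactly zero leakage with a vanishing loss per user, provided their input laws differ.

We have not determined the exact keyless cost. Its total lies between $\sqrt K-O(1)$ and $O(K^{2/3}(\ln K)^{1/3})$. Closing this gap would show whether a key of vanishing entropy can change the order of the cost.
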